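# Large Batch Training Without Warmup Needs a Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise adaptive learning rates are usually combined with momentum and warmup. Huo, Gu and Huang proposed Complete Layer-wise Adaptive Rate Scaling (CLARS) to remove the warmup, but their analysis treats the rates as constants. We study the rates as they actually vary, and find that the need for warmup depends on where they are applied. Suppose the power $1-\theta$ of each rate is applied before the momentum buffer and the power $\theta$ after it. CLARS has $\theta=0$, and scaling the final update corresponds to $\theta=1$. On a class of smooth convex problems, we prove that a constant learning rate attains the accelerated large-batch rate $\widetilde O(T^{-2}+(BT)^{-1/2})$ **if and only if $\theta=1/2$**. Every other exponent has error $\Omega(1/T)$, for every momentum constant and batch size. For CLARS, this holds for every non-increasing schedule. An exponential warmup restores the accelerated rate for all $\theta$. With $N$ samples and no warmup, linear speedup thus stops by batch size $N^{1/2}$ for CLARS, and reaches $N^{3/4}$ with the square root.

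## 1. Introduction

Data parallelism shortens training only while a larger batch buys proportionally fewer steps. Three heuristics are commonly used to extend this range: scaling the learning rate with the batch size, warming it up [7], and adapting it to each layer [19, 20]. Huo, Gu and Huang [8] asked why warmup is needed and whether it can be removed. Their CLARS algorithm divides each layer's gradient by the mean per-sample gradient norm, and it trains ImageNet models without warmup.

Several explanations of warmup have appeared since. Some study early sharpness or update size empirically [9, 10]. Others assume that curvature falls with the loss [1, 13, 16], or analyze directions near the stability edge of a quadratic [18]. Our smoothness constant is fixed and our steps are far below the stability edge, so these mechanisms are absent. We ask three questions. (I) Can adaptive rates themselves create a need for warmup? (II) Does CLARS avoid it? (III) Which combinations of adaptive rates and momentum avoid it?

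Our contributions are as follows.

1. We prove that CLARS with a square-root momentum correction attains the accelerated large-batch rate with a constant learning rate. The layer-wise rates need not be monotone, and their total variation is unrestricted.
2. We prove that no other exponent works. The original CLARS cannot beat $1/T$ under any non-increasing schedule, on a class where fixed rates need no warmup.
3. We give an explicit exponential warmup under which every exponent, and the original CLARS, attains the accelerated rate.

## 2. Preliminaries and Challenges

**Gradient-Based Methods:** We minimize $f(w)=\frac1n\sum_i f_i(w)$, where $w$ is divided into $K$ layers. The gradient in layer $k$ is $\nabla_k$. Each batch $I_t$ consists of $B$ independent uniform samples, and $g_t=\frac1B\sum_{i\in I_t}\nabla f_i(w_t)$. Vector norms are Euclidean and matrix norms are operator norms.

**Layer-Wise Learning Rate Scaling:** Fix $\Lambda\ge3$. Let $R(w,I)$ be the diagonal matrix whose value on layer $k$ is

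$$R_k(w,I)=\operatorname{clip}_{[1/\Lambda,\Lambda]}\left(\frac{\min\{\|(w)_k\|,1\}}{\frac1B\sum_{i\in I}\|\nabla_kf_i(w)\|}\right).\tag{1}$$

A zero denominator gives the value $\Lambda$. This is the ratio of [8] with clipping added; the weight norm is also clipped in [20]. Starting from $v_0=w_0$, CLARS sets $P_t=R(w_t,I_t)$ and takes the Nesterov step [15]

$$v_{t+1}=w_t-\eta_tP_tg_t,\qquad w_{t+1}=v_{t+1}+\beta(v_{t+1}-v_t).\tag{2}$$

Throughout, $\beta\in[0,1)$ is constant and the relative learning rates $\eta_t$ lie in $[0,1]$. A schedule has *no warmup* if it is non-increasing.

**Conventional Analysis:** The optimal rate for smooth stochastic convex optimization is $T^{-2}+(BT)^{-1/2}$ [12]. With $N=BT$ samples, it permits linear speedup up to $B=N^{3/4}$. Accelerated analyses with changing rates typically require summable changes [2] or an accumulated, monotone preconditioner [11]. The ratio (1) has neither property. The theorems of [8] concern stationarity with fixed layer-wise rates, so they do not address its variation.

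## 3. Momentum Correction and Convergence Analysis

### 3.1 CLARS with Momentum Correction

Algorithm 1 rescales the momentum whenever the rates change. It takes the rates from the previous batch, so they are known before extrapolation. After initialization it needs no more gradients than CLARS.

> **Algorithm 1: CLARS($\theta$)**
>
> **Require:** exponent $\theta\in\mathbb R$, momentum $\beta$, schedule $(\eta_t)$.
>
> Set $v_0=w_0$ and $P_0=R(w_0,I_{-1})$. For $t=0,\dots,T-1$:
>
> 1. Sample $I_t$. Compute $g_t$ and $P_{t+1}=R(w_t,I_t)$.
> 2. Set $v_{t+1}=w_t-\eta_tP_tg_t$.
> 3. Set $w_{t+1}=v_{t+1}+\beta(P_{t+1}P_t^{-1})^\theta(v_{t+1}-v_t)$.
>
> Output $v_T$.

In terms of a momentum buffer with $\pi_0=0$, the updates are

$$w_t=v_t+\beta P_t^\theta\pi_t,\qquad \pi_{t+1}=\beta\pi_t-\eta_tP_t^{1-\theta}g_t,\qquad v_{t+1}=v_t+P_t^\theta\pi_{t+1}.\tag{3}$$

The original CLARS also satisfies (3), with $\theta=0$. The choice $\theta=1$ places the rate as LAMB does [20], and has the form of the momentum correction in [7].

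Square-root scaling has precedents. It is implicit, for a scalar step size, in accelerated backtracking [17]. It appears with matrix preconditioners in Hamiltonian sampling [14] and in the Santa optimizer [3]. Our contribution is the accelerated guarantee for varying layer-wise rates, and the proof that this exponent is necessary. The following calculation shows why it is special.

**Lemma 1 (Energy Balance).** *Let $f$ be convex and $\Lambda$-smooth. Suppose gradients are exact and $\eta_t=\eta\le\Lambda^{-2}$. For $t\ge1$, put $E_{t,k}=\|(v_t-v_{t-1})_k\|^2/(2\eta P_{t-1,k})$. Then*

$$f(v_{t+1})+\sum_kE_{t+1,k}\le f(v_t)+\beta^2\sum_k\left(\frac{P_{t,k}}{P_{t-1,k}}\right)^{2\theta-1}E_{t,k}.$$

*Proof.* Let $d=w_t-v_t$. Smoothness and convexity give $f(v_{t+1})\le f(v_t)+\langle g_t,d\rangle-\frac\eta2\langle g_t,P_tg_t\rangle$. Add the expansion of $\sum_kE_{t+1,k}=\frac1{2\eta}\|P_t^{-1/2}(d-\eta P_tg_t)\|^2$, and substitute step 3 for $d$. ∎

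### 3.2 Assumptions

Let $f^*$ be the minimum value and $\mathcal S$ the set of minimizers.

**Assumption 1 (Convexity and Sublevel Radius).** $f$ is convex, $\mathcal S\ne\emptyset$, and $f(w_0)\le f^*+1$. Every $w$ with $f(w)\le f^*+1$ is within distance $\Lambda$ of $\mathcal S$.

**Assumption 2 (Lipschitz Continuous Gradient).** $\mathbb E\|\nabla f_i(w)-\nabla f_i(w')\|\le\Lambda\|w-w'\|$.

**Assumption 3 (Gradient Noise).** For all $w$ and $k$,

$$\mathbb E\|\nabla f_i(w)-\nabla f(w)\|^2\le\Lambda^2(1+\|\nabla f(w)\|^2),\qquad m_k(w):=\mathbb E\|\nabla_kf_i(w)\|\ge1/\Lambda.$$

The last inequality keeps the mean of the CLARS denominator away from zero. For example, logistic regression satisfies all three assumptions for some $\Lambda$ if its loss is coercive and no sample has a zero feature block.

**Difficulties of Convergence Analysis:** (I) Lemma 1 gives stability but no rate. The usual distance terms do not telescope, because the metric changes at every step. (II) The ratios in Lemma 1 have a bounded product in each layer. A lower bound must therefore use the interaction between layers to gain energy indefinitely.

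### 3.3 Convergence Guarantees and Lower Bounds

**Theorem 1 (Accelerated Convergence).** *Fix $\theta\in\mathbb R$ and $\delta\in(0,1)$. There is $c=c(\Lambda,\theta,\delta)\in(0,1)$ with the following property. Put*

$$a=1-\beta=\frac{2\log^2T}{c^2T},\qquad \Delta=a^2+a\sqrt{T/B},\qquad \bar\eta=\frac{ca^2}{\Delta}.$$

*Suppose Assumptions 1–3 hold, $T\ge3$, $a\le1/2$ and $B\ge T/c$. Run Algorithm 1 in either of these settings:*

- *(a) **No warmup:** $\theta=1/2$ and $\eta_t=\bar\eta$.*
- *(b) **Exponential warmup:** any $\theta$, and $\eta_t=\bar\eta\,\Delta^{1-t/T}$.*

*Then, with probability at least $1-\delta$,*

$$f(v_T)-f^*\le5\Delta=O\left(\frac{\log^4T}{T^2}+\frac{\log^2T}{\sqrt{BT}}\right).$$

*Part (b) also holds for the original CLARS (2).*

Call a non-increasing schedule *gradual* if $\eta_{t+1}\ge(1-\frac{\Lambda}{T-t})\eta_t$. This includes constant schedules and linear, quadratic and cosine decay.

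**Theorem 2 (Necessity of the Square Root).** *Let $\theta\ne1/2$ and $\Lambda\ge\Lambda_0(\theta)$. There is $c'=c'(\Lambda,\theta)>0$ with the following property. For all $T,B\ge1$, $\beta\in[0,1)$ and $\delta\in(0,1)$, there is a three-layer problem satisfying Assumptions 1–3 on which Algorithm 1, under any gradual schedule, satisfies*

$$f(w)-f^*\ge\frac{c'}{1+(1-\beta)T}\quad\text{for all }w\in\operatorname{conv}\{v_t,w_t:t\le T\}$$

*with probability at least $1-\delta$. For $\theta=0$, and for the original CLARS, this holds under every non-increasing schedule.*

Substituting $T=N/B$ gives the consequence for data parallelism.

**Corollary 1 (Largest Useful Batch).** *For large $N$, both settings of Theorem 1 have error $\widetilde O(N^{-1/2})$ whenever $\sqrt{N/c}\le B\le N^{3/4}$. In the settings of Theorem 2, the worst-case error is $\Omega(B/N)$, so error $\widetilde O(N^{-1/2})$ requires $B=\widetilde O(N^{1/2})$.*

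### 3.4 Discussions About Warmup

**Why Warmup Helps.** The rates change in proportion to the distance moved. Unless $\theta=1/2$, a step of length $s$ can therefore increase the kinetic energy by a fraction of order $s$. Momentum decay removes a fraction of order $1-\beta$. The warmup in Theorem 1 keeps $s$ small compared with $1-\beta$, by raising the learning rate only as the energy falls.

**Adaptivity Is the Cause.** With fixed rates, all exponents give the same algorithm, and the proof of Theorem 1(a) applies. Fixed rates therefore need no warmup on this class. The proof also covers any other diagonal rate rule that satisfies Lemma 2 below.

**Size of the Gap.** At the momentum used in Theorem 1, the lower bound is $\Omega(1/\log^2T)$. With a sufficiently large batch, changing only the exponent improves this to $\widetilde O(T^{-2})$.

**Relation to Known Cycles.** The heavy-ball method can cycle on smooth strongly convex functions [6]. Those cycles come from discretization. The cycles in Appendix B.3 exist already in continuous time, on a quadratic potential.

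**Scope.** These are worst-case convex results, and they do not contradict the experiments in [8]. The hard problems have a convex mean loss but nonconvex sample losses. We do not treat time-varying $\beta$, or abrupt decay when $\theta\ne0$.

## 4. Conclusion

Adaptive layer-wise rates can feed energy into momentum, and this alone makes warmup necessary for accelerated large-batch training with CLARS. Applying the square root of the rate on each side of the momentum buffer removes the need. No other exponent does so at a constant learning rate.

## Appendix A. Analysis of the Upper Bound

Set $f^*=0$. Constants $C$ depend only on $\Lambda,\theta,\delta$. They do not depend on $c$, which is chosen small at the end.

**Lemma 2.** *Let $P(w)$ be (1) with denominator $m_k(w)$. Both $P$ and $R$ have diagonal entries in $[1/\Lambda,\Lambda]$, and*

$$\|P(w)-P(w')\|\le C\|w-w'\|,\qquad \mathbb E\|R(w,I)-P(w)\|^2\le\frac CB(1+\|\nabla f(w)\|^2).$$

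*Proof.* By Assumption 2, $m_k$ is $\Lambda$-Lipschitz. On $m\ge1/(2\Lambda)$, the function $\operatorname{clip}(z/m)$ is $C$-Lipschitz in $(z,m)$. This proves the first inequality.

Let $\hat m_k$ be the batch denominator. Then $|R_k-P_k|\le C|\hat m_k-m_k|$. This follows from the Lipschitz bound when $\hat m_k\ge1/(2\Lambda)$, and from boundedness otherwise. Finally, $\operatorname{Var}(\hat m_k)\le\mathbb E\|\nabla_kf_i-\nabla_kf\|^2/B$. Sum over $k$. ∎

**Parameters.** Put

$$\omega_t=\Delta^{-t/T},\qquad \rho=1-\Delta^{1/T},\qquad \vartheta=c^2/\log T,\qquad s_t=\sqrt{\eta_t}.$$

Since $T^{-2}\le\Delta\le1$, we have $\rho\le2\log T/T=\vartheta a$ and $\omega_{t+1}\le2\omega_t$. Both schedules satisfy $\eta_t\le c$, $1-a\le\eta_t/\eta_{t+1}\le1$, and, for $t\le T$,

$$\frac{\omega_t}{\eta_t}\le\frac1{ca^2},\qquad \omega_t\eta_t\le\frac{cB}T,\qquad a^2\omega_t^2\le\frac BT.\tag{4}$$

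In setting (b), the first inequality is an equality.

**Normalized variables.** For Algorithm 1, let $\bar P_t=P(w_{t-1})$, with $w_{-1}=w_0$. For the original CLARS, let $\bar P_t=P(w_t)$. Define

$$S_t=\bar P_t^{1/2},\quad e_t=\|P_t-\bar P_t\|,\quad \xi_t=g_t-\nabla f(w_t),\quad p_t=\bar P_t^{\theta-1/2}\pi_t/s_t.$$

Let $q_t=v_t-\operatorname{proj}_{\mathcal S}(v_t)$ and $u_t=\|p_{t-1}\|+\|p_t\|+\|p_{t+1}\|$, with $p_{-1}=0$. We add a position–momentum cross term to the energy, as in hypocoercivity arguments [5]:

$$H_t=f(v_t)+\tfrac12\|p_t\|^2,\qquad Y_t=\langle S_t^{-1}q_t,p_t\rangle/s_t,\qquad L_t=H_t+\vartheta aY_t.$$

The quantities $w_t,S_t,p_t,q_t$ are determined before $I_t$ is drawn.

Let $\tau$ be the first $t\le T$ with $\omega_tH_t>5$, or $T$ if there is none. For $t<\tau$, convexity and Assumption 1 give $\|q_t\|\le5\Lambda$. Smoothness and (3) give

$$\|\nabla f(w_t)\|\le\sqrt{2\Lambda f(v_t)}+C\|p_t\|\le C\omega_t^{-1/2}.\tag{5}$$

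**Lemma 3.** *Put $Z_t=\beta s_tS_tp_t+\vartheta aq_t$. With probability at least $1-\delta$,*

$$\sum_{t<\tau}(e_t^2+\|\xi_t\|^2)\le\frac{CT}B\le Cc,\qquad \Big|\sum_{t<\tau}\omega_{t+1}\langle Z_t,\xi_t\rangle\Big|\le C\sqrt c.\tag{6}$$

*Proof.* By (5), Assumption 3 and Lemma 2, $\mathbb E[(e_t^2+\|\xi_t\|^2)\mathbf 1_{t<\tau}]\le C/B$. For the delayed rates, we use $\mathbf 1_{t<\tau}\le\mathbf 1_{t-1<\tau}$ and condition before batch $I_{t-1}$. Markov's inequality gives the first bound.

The second sum is a stopped martingale. For $t<\tau$, (4) gives

$$\omega_{t+1}^2\|Z_t\|^2\le C(\omega_t\eta_t+\vartheta^2a^2\omega_t^2)\le CcB/T.$$

Its variance is therefore at most $Cc$, and Chebyshev's inequality applies. ∎

**Lemma 4.** *If $c$ is small enough, then on the event (6), every $t<\tau$ satisfies*

$$L_{t+1}\le(1-\rho)L_t-\frac a4\|p_t\|^2+\frac a{100}u_t^2-\langle Z_t,\xi_t\rangle+\mathcal R_t,$$

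*where*

$$\mathcal R_t=C\eta_t\|\xi_t\|^2+Ce_t^2\|p_t\|^2+C\vartheta^2a^2(a+e_t^2)/\eta_t.$$

*Proof.* Drop the index $t$, and write $+$ for $t+1$. Put $M=\bar P^{\theta-1/2}P^{1-\theta}$ and $M'=P^\theta\bar P^{1/2-\theta}$. Both matrices are within $Ce$ of $S$. With $\tilde p=\beta p-sMg$, equation (3) gives

$$w-v=\beta sM'p,\qquad p^+=\frac{s}{s^+}(\bar P^+\bar P^{-1})^{\theta-1/2}\tilde p.\tag{7}$$

By (4)–(7), $\omega u^2\le C$. The map $v\mapsto v-\operatorname{proj}_{\mathcal S}(v)$ is nonexpansive. Hence (3) and Lemma 2 give

$$\|\tilde p\|\le Cu,\qquad \|q^+-q\|+\|\bar P^+-\bar P\|\le Csu.\tag{8}$$

*Energy.* Smoothness and convexity give

$$f(v^+)\le f(v)+\beta s\langle M'p,g-\xi\rangle-\eta\langle g-\xi,Pg\rangle+\tfrac12\Lambda\eta^2\|Pg\|^2.$$

Add $\frac12\|\tilde p\|^2=\frac{\beta^2}2\|p\|^2-\beta s\langle Mp,g\rangle+\frac\eta2\|Mg\|^2$. The terms linear in $p$ total at most

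$$-\beta s\langle Sp,\xi\rangle+Cse\|p\|(\|g\|+\|\xi\|).$$

Since $M^2\preceq(1+Ce)P$ and $e,\eta$ are small, the terms quadratic in $(g,\xi)$ total at most $-\frac\eta{4\Lambda}\|g\|^2+C\eta\|\xi\|^2$. By (7) and (8),

$$\|p^+\|^2\le\|\tilde p\|^2+C|\theta-\tfrac12|su^3.$$

The last term vanishes in setting (a). In setting (b), $su\le C\sqrt{\eta/\omega}=C\sqrt c\,a$. In both settings, Young's inequality now yields

$$H^+\le H-\frac a2\|p\|^2-\frac\eta{8\Lambda}\|g\|^2-\beta s\langle Sp,\xi\rangle+C\sqrt c\,au^2+C\eta\|\xi\|^2+Ce^2\|p\|^2.\tag{9}$$

*Cross term.* Convexity followed by smoothness gives

$$\langle\nabla f(w),q\rangle\ge f(w)+\langle\nabla f(w),v-w\rangle\ge f(v)-C\|p\|^2.$$

By (7), (8) and $1-a\le\eta/\eta^+\le1$,

$$Y^+\le\langle S^{-1}q,\tilde p\rangle/s+Cu^2+Cau/s.$$

The first term equals $\beta Y-\langle S^{-1}Mq,g\rangle$. Therefore

$$Y^+\le Y-f(v)-\langle q,\xi\rangle+Cu^2+Cau/s+Ce\|g\|.\tag{10}$$

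*Combination.* Add $\vartheta a$ times (10) to (9), and use

$$\frac{C\vartheta a^2u}{s}\le\frac{au^2}{200}+\frac{C\vartheta^2a^3}\eta,\qquad C\vartheta ae\|g\|\le\frac{\eta\|g\|^2}{8\Lambda}+\frac{C\vartheta^2a^2e^2}\eta.$$

For small $c$, we obtain

$$L^+\le L-\vartheta af(v)-\tfrac a2\|p\|^2+\tfrac a{100}u^2-\langle Z,\xi\rangle+\mathcal R.$$

Finally,

$$|\vartheta aY|\le\tfrac14\|p\|^2+C\vartheta^2a^2/\eta.\tag{11}$$

Since $\rho\le\vartheta a$, this gives $\rho L\le\vartheta af(v)+\frac a4\|p\|^2+C\vartheta^2a^3/\eta$, and the lemma follows. ∎

**Proof of Theorem 1.** Work on the event (6). Multiply Lemma 4 by $\omega_{t+1}$ and sum over $t<\tau$. The $L$ terms telescope, because $(1-\rho)\omega_{t+1}=\omega_t$.

We have $u_t^2\le3(\|p_{t-1}\|^2+\|p_t\|^2+\|p_{t+1}\|^2)$ and $\omega_t+\omega_{t+1}+\omega_{t+2}\le4\omega_{t+1}$. The negative kinetic terms thus absorb the $u_t^2$ terms, apart from at most $0.03\,\omega_\tau\|p_\tau\|^2$. By (4), (6) and $\vartheta^2aT=2c^2$, we have $\sum_{t<\tau}\omega_{t+1}\mathcal R_t\le Cc$.

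Inequality (11) also holds at time $\tau$, since $\|q_\tau\|\le C$ by (8). Using $L_0\le1$ and (4), we conclude that

$$\omega_\tau\big(f(v_\tau)+0.22\|p_\tau\|^2\big)\le1+C\sqrt c\le2.$$

Hence $\omega_\tau H_\tau<5$. This forces $\tau=T$, and so $f(v_T)\le5\Delta$. ∎

## Appendix B. Analysis of the Lower Bound

We construct a persistent oscillation that prevents a slow coordinate from receiving any gradient.

### B.1 Reduction to a Persistent Oscillation

Fix a smooth convex function $\chi$ that vanishes on $(-\infty,0]$ and equals $z-1/2$ for $z\ge1$. The main coordinates are $x=(x_1,x_2,x_3)$ and $y$. Coordinate $x_k$ belongs to layer $k$. Coordinate $y$ belongs to layer 3 and starts at $2$.

We will choose a starting point for $x$, a smooth convex function $V(x)\ge0$, and smooth rates $r_k(x)\in[1/3,3]$, all depending only on $\theta$. They will have these properties:

- The derivatives of $V$ and $r_k$ of orders one to three are bounded.
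- Every sublevel set of $V$ is within bounded distance of $\{V=0\}$.
- $r_3\le1$, and $r_3\equiv1$ if $\theta\ne0$.

For a small constant $\lambda=\lambda(\theta)$ and $0<\mu\le1/12$, define

$$f(x,y)=\lambda\Big[\mu\chi(y)+\tfrac18\chi\big(8V(x)-8\mu\chi(y)\big)+\chi(|y|-3)\Big].\tag{12}$$

The map $(A,A')\mapsto A'+\frac18\chi(8A-8A')$ is convex and non-decreasing in both arguments, so $f$ is convex. Its minimum is zero, and $f\ge\lambda(V-1/16)$. Assumption 1 therefore holds, uniformly in $\mu$, for small $\lambda$ and large $\Lambda$. We also take $\lambda$ small enough that $\|\nabla f\|\le1/5$.

When $y=2$ and $V(x)\ge1/4$, we have

$$\nabla_xf=\lambda\nabla V,\qquad \partial_yf=0.\tag{13}$$

**Lemma 5.** *For $\Lambda\ge\Lambda_0(\theta)$, there is a finite-sum problem with mean (12) that satisfies Assumptions 1–3 and has the following property. With probability at least $1-\delta$, every batch in the run returns the exact gradient in the main coordinates, and has $R_k(w,I)=r_k(x)$.*

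*Proof.* Give each layer an unused coordinate equal to $1$, so the numerator in (1) is always $1$. Also give layer $k$ coordinates $z_{k,1},\dots,z_{k,J}$, initialized at zero. Define $2J$ sample losses by

$$f_{j,\pm}=f\pm\sum_k\big(2z_{k,j}+\psi_k(x,y)\sin z_{k,j}\big),\qquad \psi_k=\sqrt{r_k^{-2}-\|\nabla_kf\|^2}-2.$$

Their mean is $f$. Their first and second derivatives are bounded independently of $J$ and $\mu$. Since $|\psi_k|\le7/4$, every sample gradient has norm at least $1/4$ in each layer. This verifies the assumptions.

Choose $J\ge B^2(T+1)^2/\delta$. With probability at least $1-\delta$, no index $j$ is drawn twice. Then $z_{k,j}=0$ when $j$ is drawn. The sample gradient in layer $k$ consists of $\nabla_kf$ and one orthogonal component $\pm(2+\psi_k)$. Its norm is exactly $1/r_k$. ∎

We work on this event, where the main coordinates evolve deterministically. Put $a=1-\beta$. For a large constant $\Gamma=\Gamma(\Lambda,\theta)\ge1$, let $t^*$ be the first $t<T$ with

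$$\sqrt{\lambda\eta_t}<\Gamma\max\{a,1/(T-t)\},$$

or $T$ if there is none.

**Lemma 6.** *The choices above can be made so that $V(x(w_t))\ge1/4$ for all $t<t^*$, under every schedule in Theorem 2.*

We prove Lemma 6 in B.2 and B.3.

**Proof of Theorem 2.** Take $\mu=1/(12\Gamma^2(1+aT))$. By Lemma 6 and (13), $y$ receives no gradient before step $t^*$.

Suppose $T'=T-t^*>0$. While $|y|\le3$, we have $0\le\partial_yf\le\lambda\mu$. Layer 3 has rate at most $1$, and its momentum correction is trivial. Momentum multiplies the effect of each remaining gradient step by at most $\min\{1/a,2T'\}$. The total displacement of $y$ is therefore at most

$$\mu\Gamma^2\max\{a,1/T'\}^2\,T'\min\{1/a,2T'\}\le2\mu\Gamma^2(1+aT)<1.$$

Thus $y\ge1$ on the convex hull of all iterates, as is also true if $T'=0$. At such points $f\ge\lambda\mu/2$. This proves the theorem with $c'=\lambda/(24\Gamma^2)$. ∎

### B.2 Proof of Lemma 6 for $\theta=0$

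Define the complex variable $X=\sum_kx_ke^{2\pi ik/3}$, and let $V=\chi(|X|-1)$. For $|X|\ge1$, put

$$\phi_k=2\pi k/3-\arg X,\qquad r_k=\tfrac23-\tfrac13\sin2\phi_k.$$

Extend $r_k$ smoothly to $|X|<1$ with values in $[1/3,1]$. Summing over the roots of unity gives

$$\sum_kr_k\cos\phi_k\,e^{i\phi_k}=1-i/4.\tag{14}$$

Start at $|X|=D:=12800$, and take $\Gamma^2=5000D$. Write

$$\nu_t=\lambda\eta_t,\quad X_t=X(w_t),\quad d_t=X_t-X(v_t),\quad \kappa_t=X(v_{t+1})-X_t,\quad u_t=d_t+\kappa_t.$$

Then $d_{t+1}=\beta u_t$ and $X_{t+1}=X_t+\kappa_t+\beta u_t$. For $t<t^*$, we have $5000Da^2\le\nu_t\le\lambda$, and in particular $\beta\ge0.99$.

We prove by induction on $t\le t^*$ that $|X_t|\ge2$ and $|X_t/X_{t-1}-1|\le\iota$. Here $X_{-1}=X_0$ and $\iota\le1/2$ is a small absolute constant. Assume these bounds through time $t<t^*$. By (13) and (14), every step through $t$ satisfies

$$\overline X\kappa=\nu|X|(-1+i/4+\mathrm{err}),\qquad |\mathrm{err}|\le0.01.$$

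The error comes only from delaying the rates, and is zero for the original CLARS. In particular, $|\kappa|\le1.05\nu$.

**Step 1: An invariant cone.** Put

$$\mathcal J(z)=\operatorname{Im}z+\tfrac18\operatorname{Re}z,\qquad Y_t=\mathcal J(\overline X_td_t),\qquad Q_t=\nu_t|X_t|+|u_t|^2.$$

The update gives

$$\overline X_{t+1}d_{t+1}=\beta(\overline X_td_t+G_t),\qquad G_t=\overline X_t\kappa_t+\beta|u_t|^2+\overline\kappa_tu_t.$$

We have $\mathcal J(-1+i/4)=\mathcal J(1)=1/8$ and $|\kappa_tu_t|\le\sqrt\lambda\,Q_t$. For small $\lambda$, it follows that $\mathcal J(G_t)\ge Q_t/10\ge|G_t|/20$. Since $d_0=0$, we obtain

$$\tfrac1{20}|X_j||d_j|\le Y_j\le2|X_j||d_j|\quad(j\le t+1),\tag{15}$$

$$Y_{j+1}\ge\beta(Y_j+Q_j/10)\quad(j\le t).\tag{16}$$

**Step 2: Relative steps are small.** Call step $j$ *fast* if $|u_j|^2\ge100\nu_j|X_j|$, and *slow* otherwise. Step 0 is slow.

On a fast step, $|\kappa|\le|d|$. For $m=1,2$, (15) gives

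$$Y\big((|u|/|d|)^m-1\big)\le6|X||\kappa|\le|u|^2/10.$$

By (16), neither $Y/|d|$ nor $Y/|d|^2$ decreases on a fast step. By (15), over any run of fast steps, $|X|$ falls by at most a factor of $40$, and $|d|/|X|$ grows by at most a factor of $40$.

After a slow step, $|d|/|X|\le20\sqrt\lambda$. Hence $|d_{t+1}|\le800\sqrt\lambda\,|X_{t+1}|$. Since $X_{t+1}-X_t=\kappa_t+d_{t+1}$, a small enough $\lambda$ gives $|X_{t+1}/X_t-1|\le\iota$.

**Step 3: The orbit stays away from the origin.** Define

$$U_j=\tfrac1{30}|X_j|^{3/2}+Y_j/\sqrt{\nu_j}.$$

We claim that $U_j\ge U_0=D^{3/2}/30$ for $j\le t$. Let $j<t$. If $|X_j|\ge2D$, then $|X_{j+1}|\ge D$, so $U_{j+1}\ge U_0$.

Otherwise, use $Q_j\ge\sqrt{\nu_j|X_j|}\,(|u_j|+|\kappa_j|)$. With (15), it gives

$$aY_j\le2a\sqrt{|X_j|/\nu_j}\,Q_j\le Q_j/25.$$

Then (16) gives $Y_{j+1}\ge Y_j+Q_j/20$. Also,

$$|X_{j+1}|^{3/2}\ge|X_j|^{3/2}-\tfrac32|X_j|^{1/2}(|u_j|+|\kappa_j|)\ge|X_j|^{3/2}-\frac{3Q_j}{2\sqrt{\nu_j}}.$$

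Because the schedule is non-increasing, these inequalities imply $U_{j+1}\ge U_j$. This proves the claim.

On a slow step, $|d_j|\le11\sqrt{\nu_j|X_j|}$, so $U_j\le23|X_j|^{3/2}$. It follows that $|X_j|\ge D/80$ and $|X_{j+1}|\ge D/160$. Apply this to the last slow step $j\le t$, and apply Step 2 to the fast steps after it. We get $|X_{t+1}|\ge D/6400=2$.

The induction is complete, and $V\ge1/2$ throughout. ∎

### B.3 Proof of Lemma 6 for $\theta\notin\{0,1/2\}$

Put $b=\theta-1/2$ and $\ell_k=\log r_k$, with $\ell_3=0$. Take

$$V(x)=\Phi\Big(\sqrt{x_1^2+x_2^2}\Big)+\chi(1-x_3).$$

Here $\Phi$ is smooth and convex, equals $z^2/2$ on a sufficiently long initial interval, and is eventually affine. We first study the differential equation

$$\dot x_k=e^{\ell_k/2}p_k,\qquad \dot p_k=-e^{\ell_k/2}\partial_kV+b\,\dot\ell_k\,p_k,\qquad \dot\ell_k=\langle\nabla\ell_k,\dot x\rangle.\tag{17}$$

**Step 1: A stable cycle.** For $k=1,2$, write $x_k=\varrho_k\cos\alpha_k$ and $p_k=-\varrho_k\sin\alpha_k$. In the quadratic region, (17) becomes

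$$\frac{d}{dt}\log\varrho_k=b\dot\ell_k\sin^2\alpha_k,\qquad \dot\alpha_k=e^{\ell_k/2}+b\dot\ell_k\sin\alpha_k\cos\alpha_k.\tag{18}$$

Near the unit circle, choose

$$\ell_k=\epsilon(x_1^2+x_2^2-1)\Psi_k(x_1,x_2),\tag{19}$$

and cut it off smoothly farther away. These functions vanish on the circle. Hence $\varrho_1=\varrho_2=1$, $\alpha_2=\alpha_1-\pi/2$ is a periodic orbit $\mathcal O$ of period $2\pi$.

Use the transverse coordinates

$$\zeta_0=\log(\varrho_1\varrho_2),\qquad \zeta_1=\log(\varrho_1/\varrho_2),\qquad \zeta_2=\alpha_2-\alpha_1+\pi/2.$$

Let $\mathsf c=x_1^2-x_2^2$ and $\mathsf s=2x_1x_2$. On $\mathcal O$ they equal $\cos2\alpha_1$ and $\sin2\alpha_1$. To first order in $\zeta$, the factor $x_1^2+x_2^2-1$ equals

$$U=\zeta_0+\zeta_1\mathsf c+\zeta_2\mathsf s.$$

Linearizing (18) shows that the derivative of the return map is $I+2\pi\epsilon\mathcal A+O(\epsilon^2)$. Put $\Psi_\pm=\Psi_1\pm\Psi_2$, and let $\langle\cdot\rangle$ denote the average over $\alpha_1$. Integration by parts gives

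$$\mathcal A\zeta=\Big(-b\langle\Psi_-U\mathsf s\rangle,\ \ -b\langle\Psi_+U\mathsf s\rangle,\ \ -\tfrac12\langle\Psi_-U\rangle+b\langle\Psi_+U\mathsf c\rangle\Big).$$

Set $A_0=2b/\theta$, $A_1=1-A_0$ and $\Omega=1+|A_0A_1|$. Since $b\ne0$, we may define $\Psi_\pm$ by

$$b\Psi_-=2A_0\mathsf s-8\Omega\,\mathsf c\mathsf s,\qquad b\Psi_+=2\Omega\,\mathsf s+8A_1\mathsf c\mathsf s.$$

Using $\langle\mathsf s^2\rangle=1/2$, $\langle\mathsf c^2\mathsf s^2\rangle=1/8$ and $A_1-A_0/(2b)=-1$, we obtain

$$\mathcal A=\begin{pmatrix}-A_0&\Omega&0\\-\Omega&-A_1&0\\0&0&-1\end{pmatrix}.$$

The upper block has trace $-1$ and positive determinant, so every eigenvalue of $\mathcal A$ has negative real part. Fix $\epsilon>0$ small enough that $|\ell_k|\le1$ and the derivative of the return map has spectral radius below one. A periodic orbit with this property is orbitally asymptotically stable [4, Chapter 13].

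**Step 2: Reaching the cycle from rest.** Choose $t_0\ge1$, and start with $p=0$, $x_1=1$, $x_2>0$ and $x_3=-(t_0+1)^2/2$. Until time $t_0+1$, we have $\ddot x_3=1$, so $x_3$ serves as a clock.

For $x_3\le0$, replace (19) by functions of $x_3$ alone. Set $\ell_1=0$. Let $\ell_2$ equal $-1$ until time $t_0$, and then rise to $0$ along a fixed smooth time profile that finishes before $t_0+1$.

By (18), the phase difference $\alpha_1-\alpha_2$ at time $t_0+1$ is continuous in $t_0$ and equals $(1-e^{-1/2})t_0+O(1)$. Choose $t_0$ so that it is $\pi/2$ modulo $2\pi$. The phase does not depend on the initial value of $x_2$. Scale that value so that $\varrho_2=1$ at time $t_0+1$.

The solution is now on $\mathcal O$. Switch on (19) with a smooth cutoff over $0\le x_3\le1$. This does not disturb the solution, because (19) vanishes on the circle. Take the quadratic region of $\Phi$ to contain a neighborhood of the whole planar trajectory. Along this solution, $V\ge1/2$.

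**Step 3: The algorithm follows the cycle.** Put $h_t=\sqrt{\lambda\eta_t}$. In the $x$ coordinates, define $p_0=0$ and $p_t=P_{t-1}^{-1/2}(v_t-v_{t-1})/h_{t-1}$. Set $h_{-1}=h_0$ and $P_{-1}=P_0$. While (13) holds,

$$p_{t+1}=\beta\frac{h_{t-1}}{h_t}(P_tP_{t-1}^{-1})^bp_t-h_tP_t^{1/2}\nabla V(w_t),\qquad v_{t+1}=v_t+h_tP_t^{1/2}p_{t+1}.$$

For $t<t^*$, the definition of $t^*$ and gradual decay give

$$h_t\le\sqrt\lambda,\qquad 1-\beta\le h_t/\Gamma,\qquad h_{t-1}/h_t=1+O(\Lambda h_t/\Gamma).$$

Since $w_{t-1}=v_t+O(h_t^2)$, we have $P_{t,k}=r_k(v_t)+O(h_t^2)$. While $p_t$ is bounded, also $w_t=v_t+O(h_t)$. Taylor expansion therefore shows that $(v_t,p_t)$ takes an Euler step of length $h_t$ for (17), with error

$$O\big((\sqrt\lambda+\Lambda/\Gamma)h_t\big).$$

By Gronwall's inequality, the error over any fixed interval of the time $\sum h_t$ is $O(\sqrt\lambda+\Lambda/\Gamma)$. The implied constants depend only on $\theta$ and the interval's length.

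By Step 1, there are $d_*,t_1>0$ with the following property. Every solution of the planar system that starts within $d_*$ of $\mathcal O$ keeps $|x_1^2+x_2^2-1|\le1/4$, and is within $d_*/2$ of $\mathcal O$ at all times after $t_1$.

Choose $\lambda$ small and then $\Gamma$ large. The algorithm follows the solution of Step 2 until $x_3>2$, and arrives within $d_*$ of $\mathcal O$. Thereafter $x_3$ stays above $1$, because its gradient is never positive and its rate is constant. The planar system is then autonomous.

Apply the Gronwall estimate to successive blocks of duration between $t_1$ and $t_1+1$, and to the last incomplete block. Each complete block ends within $d_*$ of $\mathcal O$, and $V(x(w_t))\ge1/4$ throughout every block. Thus (13) remains valid for all $t<t^*$. ∎
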